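\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Qb}{\overline Q}

\title{\bf Smooth solutions of non-coercive first order Mean Field Games with entropic coupling under H\"ormander's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first order Mean Field Games on a compact manifold in which the players move, at a quadratic cost, only along given smooth vector fields. The fields satisfy H\"ormander's condition with arbitrary step, so the Hamiltonian need not be coercive. The coupling is local: it is $c\log m$ with $c>0$, or belongs to a class of increasing functions which are singular at zero and grow slowly. For smooth data with positive densities and any time horizon, we prove that the system has a smooth solution with positive density. This holds for the planning problem, and for local terminal costs which are strictly increasing in the density and unbounded in both directions. As a consequence, the population is transported by a flow of diffeomorphisms, and the optimal trajectory is unique for every initial point and time.
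\end{abstract}

\section{Introduction}

This paper is concerned with the Mean Field Game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{lll}
(i)&\quad-\partial_t u+\frac12|Xu|^2=f(m)+V(x)&\qquad\text{in }Q:=M\times(0,T),\\[2pt]
(ii)&\quad\partial_t m-\diver_X(m\,Xu)=0&\qquad\text{in }Q,\\[2pt]
(iii)&\quad m(x,0)=m_0(x)&\qquad\text{on }M,
\end{array}\right.
\end{equation}
completed by either a terminal cost or a planning condition:
\[
\text{(G)}\quad u(x,T)=G(x,m(x,T)),\qquad\qquad \text{(P)}\quad m(x,T)=m_T(x).
\]
Here $M$ is a compact connected $d$-dimensional manifold without boundary, for instance a torus, with a smooth positive measure $dx$ of mass one. Given smooth vector fields $X_1,\dots,X_n$, we write
\[
Xu=(X_1u,\dots,X_nu),\qquad \diver_X\Phi=\diver\Big(\sum_i\Phi_iX_i\Big).
\]
The fields may vanish and need not span the tangent space. We only ask that they span it together with their commutators.

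The system describes a population of deterministic players to whom some directions are forbidden. A player located at $x$ at time $t$ chooses $\alpha\in L^2(t,T;\R^n)$ so as to minimize
\begin{equation}\label{cost}
\int_t^T\Big[\frac12|\alpha(\tau)|^2+f(m(x(\tau),\tau))+V(x(\tau))\Big]d\tau+u(x(T),T)
\end{equation}
subject to
\begin{equation}\label{dyn}
x'(\tau)=\sum_i\alpha_i(\tau)X_i(x(\tau)),\qquad x(t)=x .
\end{equation}
When $f=c\log$ and $V=0$, problem \eqref{MFG}-(P) is also the optimality system of dynamical optimal transport on a sub-Riemannian manifold, with the entropy of the density added to the kinetic energy.

MFG theory originates in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. First order games with dynamics \eqref{dyn} were studied by Mannucci, Marchi, Mariconda and Tchou \cite{MMMT1}, for triangular analytic fields on $\R^d$ and a nonlocal analytic coupling. They construct weak solutions, describe $m$ as a push-forward of $m_0$, and use analyticity to show that optimal trajectories are unique after the starting time. See \cite{MMMT2,MMT} for less regular or unbounded coefficients. In these works the coupling is regularizing, so each player faces a regular cost whatever $m$ is. A local coupling gives no such information. For non-coercive first order games with local coupling, weak solutions are known in the kinetic case \cite{GPM1}; see also the H\"older estimates in \cite{GPM2}. Second order games with H\"ormander diffusions are treated in \cite{DF,JRWX}.

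For coercive Hamiltonians, Lions \cite{Lions} observed that eliminating $m$ turns the system into a quasilinear elliptic equation in space and time, whose gradient can be bounded by Bernstein's method. When $f(0^+)=-\infty$, this gives classical solutions: see Mu\~noz \cite{Munoz} for terminal costs, Porretta \cite{Porretta} for the planning problem, and Bocchi and Porretta \cite{BP} for the logarithmic coupling on compact Riemannian manifolds. These are the results closest to ours. On a manifold the method relies on a lower bound for the Ricci curvature, and this bound is lost when a sub-Riemannian structure is approximated by Riemannian ones. For equations of $p$-Laplace type, the analogous difficulty was overcome in the Heisenberg group \cite{Zhong} and in step two \cite{CM}. We know of no earlier result on classical solutions of \eqref{MFG} for bracket generating fields which do not span, even of Grushin or Heisenberg type.

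We obtain smooth solutions for every H\"ormander system, with no assumption on curvature, equiregularity or abnormal geodesics. The gradient bound has two steps. Let $\Lambda=2+\|Xu\|_\infty$, essentially the top speed of the players.

First we bound the full gradient of $u$ by a power of $\Lambda$. This is delicate, because the linearized equation has the weight $m$, which is only known to lie between $e^{-C\Lambda^2}$ and $e^{C\Lambda^2}$. For a commutator $Z$ of length $k\ge2$, we show that
\[
\tau\longmapsto\max\,(u\circ e^{\tau Z}-u)
\]
is almost convex, with an error controlled by longer commutators. Since this function grows at most like $\Lambda\tau^{1/k}$, its slope at the origin cannot be large.

Then we bound $\Lambda$. By the first step, the players moving almost at top speed have a mass which is at least a negative power of $\Lambda$. On the other hand, optimality forces the speed along most trajectories to oscillate little on every time scale. The two facts are incompatible for large $\Lambda$.

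\medskip
\noindent\underline{Notations and Assumptions}. For $I=(i_1,\dots,i_k)$ we set $|I|=k$ and $X_I=[X_{i_1},[X_{i_2},\dots,X_{i_k}]]$. The flow of a field $Z$ is $e^{\tau Z}$; it acts on functions of $(x,t)$ through $x$. We fix a Riemannian distance $\dist$ on $M$ and smooth fields $E_1,\dots,E_{n'}$ spanning every tangent space, and we write $Du=(E_1u,\dots,E_{n'}u)$ and $\partial Q=M\times\{0,T\}$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] For some integer $s\ge2$, the fields $X_I$ with $|I|\le s$ span every tangent space.
\item[(H2)] $f\in C^\infty((0,\infty))$, and $rf'(r)\ge c_0>0$, $\ r|f''(r)|\le C_0f'(r)$ for all $r>0$.
\item[(H3)] $|f(r)|\le C_0(r^\beta+r^{-\beta})$ for all $r>0$, where $\beta>0$ is given by Theorem \ref{main}.
\item[(H4)] $V$, $m_0$, $m_T$ are smooth, and $m_0$, $m_T$ are positive with integral one. The function $G$ is smooth on $M\times(0,\infty)$, $\partial_rG(x,r)>0$, and each $G(x,\cdot)$ is onto $\R$.
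\end{itemize}

\begin{example}
For every $c>0$, and whatever $\beta$ is, (H2) and (H3) hold for $c\log r$ and for $c\log r+(\log(1+r))^j$, $j\in\mathbb N$. They also hold for $c\log r+r^\theta$ when $0<\theta\le\beta$.
\end{example}

\begin{definition}
A \emph{smooth solution} is a pair $(u,m)\in C^\infty(\Qb)^2$, with $m>0$ on $\Qb$, which satisfies \eqref{MFG} and the chosen terminal condition pointwise.
\end{definition}

\begin{theorem}\label{main}
There is $\beta>0$, depending only on $d$ and $s$, such that the following holds under {\rm(H1)--(H4)}, for every $T>0$ and for each of the conditions {\rm(G)} and {\rm(P)}.
\begin{enumerate}
\item System \eqref{MFG} has a smooth solution $(u,m)$. It is the only one, up to adding a constant to $u$ in case {\rm(P)}.
\item The density $m(\cdot,t)$ is the push-forward of $m_0$ through the flow of smooth diffeomorphisms generated by
\begin{equation}\label{flow}
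x'(t)=-\sum_iX_iu(x(t),t)\,X_i(x(t)).
\end{equation}
\item For every $(x,t)\in M\times[0,T)$, problem \eqref{cost}--\eqref{dyn} has value $u(x,t)$ and exactly one optimal control. The optimal trajectory solves \eqref{flow}.
\end{enumerate}
\end{theorem}

\begin{example}
The theorem covers all compact connected sub-Riemannian manifolds, in particular the compact quotients of Carnot groups. It also covers the periodic version of the dynamics in \cite{MMMT1}. There the $X_j$ are the columns of a lower triangular matrix $B$ with analytic entries $h_{ij}(x_1,\dots,x_{i-1})$.

Indeed, if no $h_{ii}$ vanishes identically, then $\mathbb T^d$ is a single orbit of these fields. By induction on $d$, the first $d-1$ coordinates can be steered at will. Hence every orbit meets $\{\det B\ne0\}$ and is open, which proves the claim. Now (H1) follows from Nagano's theorem \cite{Nagano}.
\end{example}

\begin{example}
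Hypothesis (H1) cannot be dropped, even in case (G) with analytic data. On $\R/2\pi\mathbb Z$ take $X=\sin x\,\partial_x$, $f=\log$, $V=0$, $m_0=1$ and $G(x,r)=\log r+\sin x$. For a smooth solution set $w(t)=\partial_xu(0,t)$ and $y(t)=\partial_x\log m(0,t)$. Differentiating the system at $x=0$ gives
\[
w'=-y,\qquad y'=2w,\qquad y(0)=0,\qquad w(T)=y(T)+1 .
\]
This is impossible when $\tan(\sqrt2\,T)=1/\sqrt2$.
\end{example}

\begin{remark}
The exponent $\beta$ given by the proof is small. Hypothesis (H3) is used only in Proposition \ref{speed}. We do not know whether the theorem holds for $f(r)=\log r+r^\theta$ with arbitrary $\theta>0$.
\end{remark}

Section \ref{sec:lin} collects estimates for the linearized equation. In Section \ref{sec:HJ} we bound $Du$ by a power of $\Lambda$, and in Section \ref{sec:CE} we bound $\Lambda$. Theorem \ref{main} is proved in Section \ref{sec:proof}. The Appendix contains the facts we need on H\"ormander fields and the passage from Lipschitz to smooth solutions.

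\section{The linearized equation}\label{sec:lin}

The solution will be obtained by approximation. For $\varepsilon\in(0,1]$ and $\vartheta\in[0,1]$, we replace $X$, $V$, $m_0$, $m_T$, $G$ by
\begin{equation}\label{approx}
\begin{gathered}
(X_1,\dots,X_n,\varepsilon E_1,\dots,\varepsilon E_{n'}),\qquad \vartheta V,\\
\vartheta m_0+1-\vartheta,\qquad\vartheta m_T+1-\vartheta,\qquad\vartheta G+(1-\vartheta)\log r .
\end{gathered}
\end{equation}
In Sections \ref{sec:lin}--\ref{sec:CE} we keep the old names for these objects, and $(u,m)$ is a smooth solution of the resulting system. Both terminal conditions can be written as
\[
m(x,T)=\Psi(x,u(x,T)),
\]
with $\Psi$ smooth and positive. We have $\partial_u\Psi>0$ in case (G) and $\partial_u\Psi=0$ in case (P).

The letter $C$ denotes constants which depend on the data, but not on $\varepsilon$, $\vartheta$ or the solution. The letter $N$ denotes exponents which depend \emph{only on $d$ and $s$}. Both may change from line to line, and $O(A)$ is a quantity bounded in modulus by $CA$. We set $\Lambda=2+\|Xu\|_\infty$ and write
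\[
A\lesssim B\qquad\text{for}\qquad A\le C\Lambda^NB .
\]

Summing over repeated indices, let
\[
p=Xu,\quad \ell=\log m,\quad \chi=mf'(m)\ge c_0,\quad c_i=\diver X_i,\quad \D=\partial_t-p_iX_i .
\]
The two equations become
\begin{equation}\label{sys}
u_t=\tfrac12|p|^2-f(m)-V,\qquad \D\ell=X_ip_i+c_ip_i .
\end{equation}
The linearization of Lions' equation and the associated bilinear form are
\[
L\phi=\D(\chi^{-1}\D\phi)+(X_i+c_i+X_i\ell)X_i\phi,\qquad
\Gamma(\phi,\psi)=\chi^{-1}\D\phi\,\D\psi+X\phi\cdot X\psi .
\]
We write $\Gamma(\phi)=\Gamma(\phi,\phi)$. The continuity equation says that $\frac d{dt}\int_Mm\psi=\int_Mm\D\psi$. Hence, for $\phi$ smooth and $\psi$ Lipschitz,
\begin{align}
\int_Qm\psi L\phi&=-\int_Qm\Gamma(\phi,\psi)+\Big[\int_Mm\chi^{-1}\psi\,\D\phi\Big]_{t=0}^{t=T},\label{green}\\
\int_{\partial Q}m|\psi|&\le\frac2T\int_Qm|\psi|+2\int_Qm|\D\psi| .\label{trace}
\end{align}

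The first lemma is proved as in the coercive case \cite{Munoz}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item In case {\rm(G)}, $|u|\le C$. In both cases, for $t\in\{0,T\}$ we have $|\ell(\cdot,t)|\le C$ and
\[
|\ell(x,t)-\ell(y,t)|\le C\big(\dist(x,y)+|u(x,t)-u(y,t)|\big).
\]
\item $Lu_t=0$, and on $\Qb$
\[
f(m)\ge\tfrac12\big(|p|^2-\|p\|_\infty^2\big)-C,\qquad |u_t|+|f(m)|+|\ell|+\chi\le C\Lambda^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. It suffices to bound $u$ in case (G). Let $\varphi(t)=C_1t+t^2$ with $C_1>\|f(m_0)+V\|_\infty$, and consider a maximum point of $u+\varphi$. There $p=0$ and $X_iX_iu\le0$, so \eqref{sys} gives $u_{tt}=-\chi X_iX_iu\ge0$. This excludes $0<t<T$, and the choice of $C_1$ excludes $t=0$. So $t=T$ and $f(m)+V=-u_t\le\varphi'(T)$. By (H2), $f$ is an increasing bijection onto $\R$, so $m\le C$ and $u=G(x,m)\le C$ at that point. The minimum of $u-\varphi$ is treated in the same way.

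2. Differentiating \eqref{sys} in time gives $\D u_t=-\chi\ell_t$ and $\D\ell_t=(X_i+c_i+X_i\ell)X_iu_t$. Thus $Lu_t=0$. On $\partial Q$ we have $u_t=\frac12|p|^2+O(1)$, so the maximum principle yields $-C\le u_t\le\frac12\|p\|_\infty^2+C$. The bounds on $f(m)$ follow from \eqref{sys}. Finally, (H2) implies
\begin{equation}\label{chi}
|\log r|+rf'(r)\le C(1+|f(r)|),
\end{equation}
because $1/r\le f'/c_0$ and $|(rf')'|\le(1+C_0)f'$.
\end{proof}

We measure derivatives along commutators at a scale $\delta$. We call $\delta\in(0,1]$ \emph{admissible} if
\[
a_k:=\delta^{k-1}\max_{|I|=k}\|X_Iu\|_\infty\le1\qquad\text{for }2\le k\le s .
\]
In that case (H1) gives
\begin{equation}\label{Du}
\|Du\|_\infty\le C\Lambda\delta^{1-s}.
\end{equation}
For an admissible $\delta$, let $\ZZ$ be the list of the fields $\delta^{|I|-1}X_I$, $1\le|I|\le s$, and $\delta^sE_j$, $1\le j\le n'$. Then $|Zu|\le C\Lambda$ for $Z\in\ZZ$. We set
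\[
z=\frac12\sum_{Z\in\ZZ}(Zu)^2,\qquad S=\Big(\sum_{Z\in\ZZ}\Gamma(Zu)\Big)^{1/2}.
\]

\begin{lemma}\label{bern}
Let $\delta$ be admissible and $Z\in\ZZ$. In $Q$ we have
\[
|Z\ell|\lesssim S+\delta^{-1},\qquad |L(Zu)|\lesssim\delta^{-1}(S+\delta^{-1}),\qquad \tfrac12S^2-Lz\lesssim\delta^{-2}.
\]
On $\partial Q$ we have $|\D Zu|+|\D z|\lesssim\delta^{-1}$.
\end{lemma}

\begin{proof}
Let $w=Zu$ and $K_i=[Z,X_i]$. By the definition of $\ZZ$, the field $\delta K_i$ is a combination of elements of $\ZZ$ with coefficients bounded in $C^1(M)$. Applying $Z$ to $p_i=X_iu$ and to \eqref{sys}, we find
\begin{gather}
Zp_i=X_iw+K_iu,\qquad \chi Z\ell=-\D w+p_iK_iu-ZV,\label{Zl}\\
\D Z\ell=(X_i+c_i+X_i\ell)Zp_i+p_iK_i\ell+K_ip_i+(Zc_i)p_i .\notag
\end{gather}
Therefore
\begin{equation}\label{Lw}
Lw=\D\big(\chi^{-1}(p_iK_iu-ZV)\big)-(X_i+c_i+X_i\ell)K_iu-p_iK_i\ell-K_ip_i-(Zc_i)p_i .
\end{equation}
By \eqref{Zl}, $|Z\ell|+|Zp|\lesssim S+\delta^{-1}$ for all elements of $\ZZ$, which include the $X_i$. It follows that
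\[
|K_iu|\lesssim\delta^{-1},\qquad |\D K_iu|+|XK_iu|+|K_i\ell|+|K_ip|\lesssim\delta^{-1}(S+\delta^{-1}).
\]
Moreover $|\D p|\lesssim S$, and $|\D\chi|\le C\chi|\D\ell|\lesssim S+1$ by (H2) and \eqref{sys}. Inserting these bounds in \eqref{Lw} gives the estimate of $Lw$. The estimate of $Lz$ follows from $Lz=S^2+\sum_Z Zu\,L(Zu)$ and Young's inequality. On $\partial Q$, Lemma \ref{basic} gives $|Z\ell|\le C(1+|Zu|)$, and we conclude by \eqref{Zl}.
\end{proof}

To $\zeta\in C^\infty(\Qb)$ we associate a probability density on $Q$, an energy and a set:
\[
\rho_\zeta=\frac{me^\zeta}{\int_Qme^\zeta},\qquad \E(\zeta)=\Big(\int_Q\rho_\zeta\,\Gamma(\zeta)\Big)^{1/2},\qquad U_\zeta=\{\zeta>\max\zeta-1\}\subset\Qb .
\]
Taking $\psi=e^\zeta$ in \eqref{trace}, we get
\begin{equation}\label{trace2}
\int_{\partial Q}\rho_\zeta\lesssim1+\E(\zeta).
\end{equation}

\begin{lemma}\label{cacc}
For every admissible $\delta$ and every $\zeta\in C^\infty(\Qb)$,
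\[
\Big(\int_Q\rho_\zeta S^2\Big)^{1/2}+\|X\sqrt{\rho_\zeta}\|_{L^2(Q)}\lesssim\delta^{-1}+\E(\zeta).
\]
\end{lemma}

\begin{proof}
Use \eqref{green} with $\phi=z$ and $\psi=e^\zeta$. Since $\Gamma(z)\lesssim S^2$, Lemma \ref{bern} and \eqref{trace2} give
\[
\int_Q\rho_\zeta S^2\lesssim\delta^{-2}+\E(\zeta)\Big(\int_Q\rho_\zeta S^2\Big)^{1/2}+\delta^{-1}(1+\E(\zeta)).
\]
This bounds the first term. For the second, use $2X\sqrt{\rho_\zeta}=\sqrt{\rho_\zeta}\,(X\ell+X\zeta)$ and $|X\ell|\lesssim S+\delta^{-1}$.
\end{proof}

\begin{lemma}\label{DG}
Let $A\ge1$, and let $\zeta\in C^\infty(\Qb)$ satisfy $L\zeta\ge-A^2$ in $Q$.
\begin{enumerate}
\item If $|\D\zeta|\le A$ on $\partial Q$, then $\E(\zeta)\lesssim A$.
\item If $|\D\zeta|\le A$ on $\partial Q\cap U_\zeta$, then $|U_\zeta|\ge C^{-1}(\Lambda A\mu)^{-N}$, where $\mu=\sup_{U_\zeta}m/\inf_{U_\zeta}m$.
\end{enumerate}
\end{lemma}

\begin{proof}
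1. By \eqref{green} with $\psi=e^\zeta$ and by \eqref{trace2}, $\E(\zeta)^2\lesssim A^2+A(1+\E(\zeta))$.

2. We use De Giorgi's iteration. For $j\ge0$ let
\[
\psi_j=\big(\zeta-\max\zeta+\tfrac12+2^{-j-1}\big)_+\le1,\qquad y_j=|\{\psi_j>0\}| .
\]
Formula \eqref{green} gives $\int_Qm\Gamma(\psi_j)\le A^2\int_Qm\psi_j+CA\int_{\partial Q}m\psi_j$. By \eqref{trace} and Young's inequality,
\[
\int_Qm\Gamma(\psi_j)\lesssim A^2\int_{\{\psi_j>0\}}m .
\]
Since $|\partial_t\psi_j|^2+|X\psi_j|^2\lesssim\Gamma(\psi_j)$, the Sobolev inequality \eqref{sob} yields
\[
4^{-j-2}y_{j+1}^{1/\kappa}\le\Theta y_j,\qquad \Theta=C\Lambda^NA^2\mu,
\]
with $\kappa=\kappa(d,s)>1$. If $y_0=|U_\zeta|$ were less than $C^{-1}\Theta^{-\kappa/(\kappa-1)}$, for a suitable $C$, then $y_j$ would tend to zero. This is impossible, because $\{\zeta>\max\zeta-\frac12\}$ has positive measure.
\end{proof}

\section{The Hamilton-Jacobi equation}\label{sec:HJ}

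In this section we control the derivatives of the value function in the forbidden directions. Throughout, $\delta$ is the \emph{largest} admissible number.

\begin{proposition}\label{poly}
We have $\delta^{-1}+\|Du\|_\infty\le C\Lambda^N$.
\end{proposition}

The main tool is a quantitative form of the strong maximum principle. It says that a function of moderate energy stays close to its maximum along the flow of a commutator.

\begin{lemma}\label{persist}
There are $C$ and $N$ with the following property. Let $\zeta\in C^\infty(\Qb)$ and $Z=\pm X_I$ with $|I|=k\le s$. If $\tau\ge0$ and $C\Lambda^N\tau^{1/k}(\delta^{-1}+\E(\zeta))\le1$, then
\[
\zeta\circ e^{\tau Z}\ge\max\zeta+\log|U_\zeta|-C\Lambda^2
\]
on a set of $\rho_\zeta$-measure at least $9/10$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_\zeta$, $g=e^{\tau Z}$ and $\mathcal B=\{\zeta<\max\zeta+\log|U_\zeta|-C_1\Lambda^2\}$. Since $\int_Qm=T$ and $m\ge e^{-C\Lambda^2}$,
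\[
\int_{\mathcal B}me^\zeta\le T|U_\zeta|e^{\max\zeta-C_1\Lambda^2},\qquad \int_Qme^\zeta\ge|U_\zeta|e^{\max\zeta-1-C\Lambda^2}.
\]
So $\int_{\mathcal B}\rho\le1/100$ if $C_1$ is large. As $\tau$ is small, the Jacobian of $g$ is at least $1/4$. By Lemma \ref{comm}, applied at each time, and Lemma \ref{cacc},
\begin{align*}
\|\sqrt\rho\,(1_{\mathcal B}\circ g)\|_{L^2(Q)}&\le\|(\sqrt\rho\,1_{\mathcal B})\circ g\|_{L^2(Q)}+\|\sqrt\rho\circ g-\sqrt\rho\|_{L^2(Q)}\\
&\le\tfrac2{10}+C\Lambda^N\tau^{1/k}(\delta^{-1}+\E(\zeta)).
\end{align*}
This is at most $3/10$ if the constants in the statement are large enough.
\end{proof}

Fix $k\in\{2,\dots,s\}$ such that $a_k>\delta$. Choose $Z=\pm X_I$, $|I|=k$, so that $w=\delta^{k-1}Zu$ satisfies $\max w=\max|w|=a_k$. Set
\[
P=\Lambda+\log(1/\delta),\qquad b=\max\{\delta,a_{k+1},\dots,a_s\}\le1,\qquad R=b^{-1/(4s)},
\]
with $b=\delta$ if $k=s$. For $\theta\ge0$ define
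\[
g_\theta=e^{\theta\delta^kZ},\qquad \omega(\theta)=\delta^{-1}\max_{\Qb}\,(u\circ g_\theta-u).
\]
Since
\begin{equation}\label{ftc}
u\circ g_\theta-u=\delta\int_0^\theta w\circ g_{\theta'}\,d\theta',
\end{equation}
the function $\omega$ is $1$-Lipschitz and $\omega(0)=0$. By Lemma \ref{comm},
\begin{equation}\label{sublin}
\omega(\theta)\le C\Lambda\theta^{1/k}\qquad\text{for }0\le\theta\le R .
\end{equation}
The next two lemmas show that $\omega$ starts with slope comparable to $a_k$ and is almost convex.

\begin{lemma}\label{slope}
There are $C$ and $N$ such that $\omega(h)\ge a_kh/3$ whenever $0\le h\le\big(a_k/(CP^N)\big)^k$.
\end{lemma}

\begin{proof}
Let $\zeta=\lambda w+z$ with $\lambda=C_1P^2/a_k$, where $C_1\ge1$ will be chosen. By Lemma \ref{bern}, the term $\frac12S^2$ in $Lz$ absorbs the part of $\lambda Lw$ which contains $S$. Hence both parts of Lemma \ref{DG} apply, with $A=C\Lambda^N\lambda/\delta$ and $\mu\le e^{C\Lambda^2}$. Recalling that $a_k>\delta$, we get
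\[
\E(\zeta)\lesssim\lambda/\delta,\qquad \log|U_\zeta|\ge-C(P^2+\log C_1),
\]
with constants independent of $C_1$. Also $0\le z\le C\Lambda^2$ and $\max\zeta\ge\lambda a_k$. If $C\Lambda^N\lambda\theta^{1/k}\le1$, Lemma \ref{persist} therefore gives
\[
\lambda\,w\circ g_\theta\ge\lambda a_k-C(P^2+\log C_1)
\]
on a set of $\rho_\zeta$-measure at least $9/10$. Fix $C_1$ so that the right side is at least $\lambda a_k/2$. As $w\ge-a_k$ everywhere,
\[
\int_Q\rho_\zeta\,w\circ g_\theta\ge\frac9{20}a_k-\frac1{10}a_k\ge\frac{a_k}3 .
\]
Integrate over $\theta\in[0,h]$ and use \eqref{ftc}.
\end{proof}

\begin{lemma}\label{convex}
There are $C$ and $N$ such that, for $0\le h\le(C\Lambda^N)^{-1}$ and $h\le\theta\le R$,
\[
\omega(\theta+h)+\omega(\theta-h)-2\omega(\theta)\ge-CP^2b^{3/8}.
\]
\end{lemma}

\begin{proof}
Let $\eta=b^{3/4}=R^sb$. Since $\omega$ is $1$-Lipschitz, we may assume that $\Lambda^2\eta$ is smaller than any fixed constant. Set $\tau=\theta\delta^k\le\eta$ and $g=g_\theta$, and let $J$ be the Jacobian of $g$. Define
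\[
\tilde u=u\circ g,\quad \tilde p=p\circ g,\quad \tilde m=J\,(m\circ g),\quad \tilde X_i=g^*X_i,\quad \tilde\D=\partial_t-\tilde p_i\tilde X_i,\quad v=\tilde u-u .
\]
Thus $\tilde X_i(\phi\circ g)=(X_i\phi)\circ g$, and a change of variables gives $\frac d{dt}\int_M\tilde m\psi=\int_M\tilde m\tilde\D\psi$. By \eqref{ftc}, $|v|\le R\delta\le\eta$.

\emph{Step 1: $g$ is an approximate symmetry.} Let $j_0\le s$ be the least integer with $j_0k\ge s$. Taylor's formula gives
\[
\tilde X_i-X_i=\sum_{1\le j<j_0}\frac{\tau^j}{j!}(\operatorname{ad}Z)^jX_i+O(\tau^{j_0}).
\]
By the Jacobi identity, $(\operatorname{ad}Z)^jX_i$ is a combination, with constant coefficients, of fields $X_{I'}$ with $|I'|=jk+1$. For $1\le j<j_0$ this length lies in $\{k+1,\dots,s\}$. So the $j$-th term, applied to $u$, is $O(\theta^ja_{jk+1})=O(\eta)$. By \eqref{Du}, the remainder contributes $O(R^s\delta^s\Lambda\delta^{1-s})=O(\Lambda\eta)$. The same estimates hold for $(g^{-1})^*X_i$, and $X_i\tilde u=\big(((g^{-1})^*X_i)u\big)\circ g$. Hence
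\begin{equation}\label{Xv}
Xv=\tilde p-p+O(\Lambda\eta),\qquad \tilde Xv=\tilde p-p+O(\Lambda\eta).
\end{equation}
Next, $\log J=O(\tau)$. By (H2), $rf'(r)$ changes by a bounded factor when $r$ does, so $f(\tilde m)=f(m\circ g)+O(\Lambda^2\eta)$. With $F=f(\tilde m)-f(m)$, the Hamilton-Jacobi equation gives $v_t=\frac12|\tilde p|^2-\frac12|p|^2-F+O(\Lambda^2\eta)$. Together with \eqref{Xv}, this yields
\begin{equation}\label{Dv}
\D v=\tfrac12|\tilde p-p|^2-F+O(\Lambda^2\eta),\qquad \tilde\D v=-\tfrac12|\tilde p-p|^2-F+O(\Lambda^2\eta).
\end{equation}

\emph{Step 2: the energy of $v$.} We use the monotonicity computation of \cite{LL} with an exponential weight. (For Euclidean translations and without the weight, compare \cite{GM}.) Let
\[
\Xi=m|\tilde p-p|^2+(\tilde m-m)F\ge0 .
\]
If $\tilde m\ge2m$, then $F\ge c_0\log2$. Thus $\tilde m\le2m+C\Xi$ everywhere. Since $\Lambda^2\eta$ is small, \eqref{Dv} gives
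\begin{equation}\label{mono}
m\D v-\tilde m\tilde\D v\ge\tfrac12\Xi-C\Lambda^2\eta(m+\tilde m)\ge\tfrac14\Xi-C\Lambda^2\eta\,m .
\end{equation}
We also have $m|F|\le C\Lambda^2|\tilde m-m|$. This follows from \eqref{chi} and the mean value theorem if $\tilde m/m\in[\frac12,2]$, and from $|F|\le C\Lambda^2$ otherwise. Hence $mF^2\lesssim\Xi$, and \eqref{Xv}, \eqref{Dv} imply
\begin{equation}\label{Gv}
m\Gamma(v)\lesssim\Xi+\eta m .
\end{equation}
Let $\lambda=1/(\delta\sqrt\eta)$ and $\zeta=\lambda v$. On $\partial Q$, Lemma \ref{basic} gives $|\tilde m-m|\le C\eta m$. So the two continuity equations yield
\[
\lambda\int_Qe^\zeta(m\D v-\tilde m\tilde\D v)=\Big[\int_M(m-\tilde m)e^\zeta\Big]_{t=0}^{t=T}\le C\eta\int_{\partial Q}me^\zeta .
\]
Combining this with \eqref{mono}, \eqref{Gv} and \eqref{trace2}, we get $\E(\zeta)^2\lesssim\lambda^2\eta+\lambda\eta(1+\E(\zeta))$. Therefore
\[
\E(\zeta)\lesssim\delta^{-1}.
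\]

\emph{Step 3: conclusion.} We have $\lambda\le\delta^{-2}$. By \eqref{Du} and Lemma \ref{basic}, $\zeta$ is Lipschitz on $\Qb$ with constant $C\Lambda^2\delta^{-s-1}$. Thus $\log|U_\zeta|\ge-CP$. Apply Lemma \ref{persist} with the flow times $0$ and $h\delta^k$. The two sets it provides intersect, so there is $(x,t)$ such that
\[
v(x,t)+v(g_hx,t)\ge2\max v-CP^2/\lambda=\delta\big(2\omega(\theta)-CP^2\sqrt\eta\big).
\]
The left side equals
\[
\big[u(g_{\theta+h}x,t)-u(x,t)\big]+\big[u(g_\theta x,t)-u(g_hx,t)\big],
\]
which is at most $\delta\big(\omega(\theta+h)+\omega(\theta-h)\big)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{poly}]
Take $h=(a_k/(CP^N))^s\le1$, with $C$ and $N$ so large that Lemmas \ref{slope} and \ref{convex} apply. Let $j=\lfloor R/h\rfloor$, so that $R/2\le jh\le R$. Summing the inequality of Lemma \ref{convex} twice gives
\[
\omega(jh)\ge j\,\omega(h)-Cj^2P^2b^{3/8}.
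\]
We divide by $jh$ and use Lemma \ref{slope} and \eqref{sublin}. Since $2\le k\le s$,
\[
\frac{a_k}3\le C\Lambda R^{-1/2}+CP^2b^{3/8}Rh^{-2}\le CPb^{1/(8s)}+CP^Nb^{1/4}a_k^{-2s}.
\]
As $a_k\le1$, it follows that
\[
a_k\le CP^N\max\{\delta,a_{k+1},\dots,a_s\}^\nu,\qquad \nu=\frac1{8s(2s+1)} .
\]
This is trivially true when $a_k\le\delta$, so it holds for all $k\in\{2,\dots,s\}$. By downward induction on $k$,
\[
\max_{2\le k\le s}a_k\le C\big(\Lambda+\log(1/\delta)\big)^N\delta^{\nu^{s-1}}.
\]
By the maximality of $\delta$, either $\delta=1$ or the left side equals $1$. In both cases $\delta^{-1}\le C\Lambda^N$, and we conclude by \eqref{Du}.
\end{proof}

\section{The continuity equation}\label{sec:CE}

We now follow the population along its flow in order to bound $\Lambda$. By Proposition \ref{poly} we can fix an admissible $\delta\le1/\Lambda$ with $\delta^{-1}\lesssim1$. With this choice, \eqref{Du} gives
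\begin{equation}\label{zp}
z=\tfrac12|p|^2+O(1).
\end{equation}

\begin{lemma}\label{mass}
There is $N_0\ge1$, depending only on $d$ and $s$, such that
\[
\max m+\int_Qm|\D p|^2\le C\Lambda^{N_0},\qquad \int_{\{|p|^2\ge\|p\|_\infty^2-C\}}m\ge C^{-1}\Lambda^{-N_0}.
\]
\end{lemma}

\begin{proof}
The bound on $\int_Qm|\D p|^2$ follows from Lemma \ref{cacc} with $\zeta=0$.

Let $\zeta=z-u_t$. Then $L\zeta=Lz\ge-C\Lambda^N$, and $\zeta=f(m)+O(1)$ by \eqref{zp}. Since $rf'(r)\ge c_0$, we have $m\ge C^{-1}\max m$ on $U_\zeta$. If $U_\zeta$ meets $\partial Q$, then $\max m\le C$ by Lemma \ref{basic}. Otherwise part 2 of Lemma \ref{DG} applies with $\mu\le C$, and
\[
T\ge\int_{U_\zeta}m\ge C^{-1}\Lambda^{-N}\max m .
\]

Finally, on $U_z$ we have $|p|^2\ge\|p\|_\infty^2-C$ by \eqref{zp}. Hence $m\ge C^{-1}$ there, by Lemma \ref{basic}. In view of Lemma \ref{bern} and of the bound on $\max m$, part 2 of Lemma \ref{DG} applies to $z$ with $A,\mu\lesssim1$. This gives the last inequality.
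\end{proof}

So far (H3) has not been used. We define
\[
\beta=\frac1{2N_0}.
\]

Let $\gamma_x$ be the solution of \eqref{flow} with $\gamma_x(0)=x$. The drift is smooth, so the continuity equation says that $x\mapsto\gamma_x(t)$ pushes $m_0$ forward to $m(\cdot,t)$. Along any trajectory of \eqref{dyn}, the Hamilton-Jacobi equation gives
\begin{equation}\label{verif}
u(x(t_1),t_1)-u(x(t_2),t_2)=\int_{t_1}^{t_2}\Big[\frac12|\alpha|^2+f(m)+V-\frac12|\alpha+Xu|^2\Big]dt .
\end{equation}

\begin{proposition}\label{speed}
Under {\rm(H1)--(H4)} we have $\Lambda\le C$. Moreover,
\[
\|u_t\|_\infty+\|Du\|_\infty+\|\log m\|_\infty+\|u_t\|_{H^1(Q)}+\|Xu\|_{H^1(Q)}\le C .
\]
\end{proposition}

\begin{proof}
We endow $M\times(0,T)$ with the probability $\mathbb P=T^{-1}m_0\,dx\,dt$ and write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. Let $\bar F=\max(f(m)+V)$ and
\[
\xi(x,t)=|p|(\gamma_x(t),t),\qquad \varphi(x,t)=\bar F-(f(m)+V)(\gamma_x(t),t)\ge0 .
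\]
Put $q=1/\beta=2N_0$. By (H3) and Lemma \ref{mass}, $\bar F\le C\Lambda^{1/2}$. By (H3) and the monotonicity of $f$, the negative part of $f(m)$ satisfies $m\,f(m)_-^q\le C(m+1)$. Therefore
\begin{equation}\label{phi}
\|\varphi\|_q\le C\Lambda^{1/2}.
\end{equation}

Fix $x$ and an interval $J=[t_1,t_2]$, and denote time averages over $J$ by $(\cdot)_J$. Let $\mathsf d$ be the Carnot--Carath\'eodory distance between $\gamma_x(t_1)$ and $\gamma_x(t_2)$. We apply \eqref{verif} first to $\gamma_x$, and then to a shortest curve with the same endpoints, run at constant speed. Comparing the two, we obtain
\[
(\xi^2)_J\le \mathsf d^2/|J|^2+2(\varphi)_J .
\]
Now $\mathsf d\le|J|(\xi)_J$, and $\mathsf d\le C$ by (H1). Hence
\begin{equation}\label{var}
(\xi^2)_J-(\xi)_J^2\le2(\varphi)_J,\qquad (\xi)_{[0,T]}^2\le C+2(\varphi)_{[0,T]} .
\end{equation}

Let $\xi_j$ and $\varphi_j$ be obtained by averaging $\xi$ and $\varphi$ in time over the dyadic intervals of length $2^{-j}T$. By \eqref{var}, $|\xi_{j+1}-\xi_j|^2\le2\varphi_j$ and $\xi_0^2\le C+2\varphi_0$. Averaging does not increase $\|\cdot\|_q$, so \eqref{phi} gives
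\[
\|\xi_j\|_{2q}\le C(j+1)\Lambda^{1/4}.
\]
On the other hand, $|\partial_t\xi|\le|\D p|(\gamma_x(t),t)$. Poincar\'e's inequality in time and Lemma \ref{mass} give
\[
\|\xi-\xi_j\|_2^2\le C4^{-j}\Lambda^{N_0}.
\]

Suppose that $\Lambda$ is large. By Lemma \ref{mass} and Chebyshev's inequality,
\[
C^{-1}\Lambda^{-N_0}\le\mathbb P(\xi\ge\Lambda/2)\le\big(C(j+1)\Lambda^{-3/4}\big)^{4N_0}+C4^{-j}\Lambda^{N_0}.
\]
Choose the least $j$ with $4^j\ge\Lambda^{3N_0}$. The right side is then at most $C(\log\Lambda)^{4N_0}\Lambda^{-3N_0}+C\Lambda^{-2N_0}$. This forces $\Lambda\le C$.

The $L^\infty$ bounds now follow from Lemma \ref{basic} and Proposition \ref{poly}. Since $\delta\ge C^{-1}$, Lemma \ref{cacc} gives $\int_QS^2\le C$. By \eqref{Zl} and \eqref{sys}, all first derivatives of $p$ and $\ell$, and hence of $u_t$, are $O(1+S)$. This proves the $H^1$ bounds.
\end{proof}

\section{Proof of the main Theorem}\label{sec:proof}

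\begin{lemma}\label{reg}
For every $\varepsilon\in(0,1]$, the system with data \eqref{approx} and $\vartheta=1$ has a smooth solution.
\end{lemma}

\begin{proof}
The Hamiltonian is now coercive, and we use the method of continuity as in \cite[Section 4]{Munoz}. For $\vartheta=0$ a solution is $m=1$, $u=f(1)(T-t)$. For $u\in C^{2,1/2}(\Qb)$ put $m=f^{-1}(-u_t+\frac12|Xu|^2-V)$ and
\[
\mathcal F(\vartheta,u)=\big(m_t-\diver_X(mXu),\ m(0)-m_0,\ m(T)-\Psi(\cdot,u(T))\big).
\]
This is a $C^1$ map with values in $C^{0,1/2}(\Qb)\times C^{1,1/2}(M)^2$. Its zeros are smooth by elliptic regularity. At a zero, its derivative in $u$ is
\[
\phi\longmapsto-\big(mL\phi,\ m\chi^{-1}\D\phi|_{t=0},\ (m\chi^{-1}\D\phi+\partial_u\Psi\,\phi)|_{t=T}\big).
\]
This is a uniformly elliptic oblique derivative problem, hence a Fredholm operator of index zero.

By \eqref{green}, its kernel is trivial in case (G) and consists of the constants in case (P). In the latter case we impose $\int_Qu=0$, and we note that $\mathcal F$ takes values in the hyperplane of triples $(h,h_0,h_T)$ with $\int_Qh=\int_M(h_T-h_0)$. In both cases the derivative is then an isomorphism, so the set of $\vartheta$ for which a solution exists is open.

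By Lemma \ref{basic} and Proposition \ref{speed}, the solutions are bounded in $C^1(\Qb)$. For fixed $\varepsilon$ they therefore solve a uniformly elliptic equation in divergence form with conormal boundary conditions. The H\"older gradient estimate for such problems (\cite[Chapter 10]{LU}, \cite{Lieberman}) and Schauder theory bound all their derivatives. So the set is also closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
From now on $X$ is the original family, and $Y=(\partial_t,X_1,\dots,X_n)$. Let $(u^\varepsilon,m^\varepsilon)$ be given by Lemma \ref{reg}, with $\int_Qu^\varepsilon=0$ in case (P). By Lemma \ref{basic} and Proposition \ref{speed}, along a sequence $\varepsilon\to0$ the functions $u^\varepsilon$ converge uniformly to a Lipschitz function $u$. Moreover $Yu^\varepsilon\to Yu$ almost everywhere and weakly in $H^1(Q)$, and $\varepsilon Du^\varepsilon\to0$ uniformly. For $(y_0,y')\in\R\times\R^n$ define
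\[
\mathbf A(x,y_0,y')=f^{-1}\big(-y_0+\tfrac12|y'|^2-V(x)\big)\,(-1,y').
\]
Passing to the limit in the continuity equation, we obtain, for every Lipschitz $\phi$,
\begin{equation}\label{weak}
\int_Q\mathbf A(x,Yu)\cdot Y\phi=\int_Mm_0\,\phi(0)-\int_M\Psi(\cdot,u(T))\,\phi(T).
\end{equation}
By Proposition \ref{smooth}, $u\in C^\infty(\Qb)$. Together with $m=f^{-1}(-u_t+\frac12|Xu|^2-V)$, it is a smooth solution.

Uniqueness follows from the argument of \cite{LL}. If $(\tilde u,\tilde m)$ is another smooth solution and $v=\tilde u-u$, then
\[
\int_Q\Big[\frac{m+\tilde m}2|Xv|^2+(\tilde m-m)(f(\tilde m)-f(m))\Big]=\int_M\big((m-\tilde m)v\big)(T)\le0 .
\]
Thus $\tilde m=m$ and $Xv=0$, and then $v_t=0$. By (H1), $v$ is constant. In case (G) this constant is zero.

Assertion 2 holds because $m$ solves a continuity equation with smooth drift. Finally, by \eqref{verif} the cost \eqref{cost} equals $u(x,t)+\frac12\int_t^T|\alpha+Xu|^2$. So a control is optimal exactly when $\alpha=-Xu$ along its trajectory. Equation \eqref{flow} has exactly one solution through $(x,t)$, and assertion 3 follows.
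\end{proof}

\appendix
\section{Appendix}

\subsection{H\"ormander vector fields}

We use two classical consequences of (H1). The Carnot--Carath\'eodory distance is at most $C\dist^{1/s}$ \cite{NSW}. Moreover, there is $\sigma=\sigma(s)\in(0,1)$ such that, for every $r\ge0$,
\begin{equation}\label{sub}
\|\phi\|_{H^{r+\sigma}(M)}\le C_r\big(\|X\phi\|_{H^r(M)}+\|\phi\|_{H^r(M)}\big)
\end{equation}
whenever the right side is finite \cite{Hormander}. With the Sobolev embedding of $H^\sigma(Q)$, this gives $\kappa=\kappa(d,s)>1$ such that
\begin{equation}\label{sob}
\|\psi\|_{L^{2\kappa}(Q)}^2\le C\int_Q\big(\psi^2+\psi_t^2+|X\psi|^2\big).
\end{equation}
All these inequalities remain true, with the same constants, when the fields $\varepsilon E_j$ are added. The next lemma is essentially contained in \cite[Section 4]{Hormander}. We include a proof to show that it is uniform in $\varepsilon$.

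\begin{lemma}\label{comm}
Let $X$ be the family in \eqref{approx}, let $Z=\pm X_I$ with $|I|=k\le s$, and let $0\le\tau\le1$. Then, for $\phi\in C^\infty(M)$,
\[
\|\phi\circ e^{\tau Z}-\phi\|_\infty\le C\tau^{1/k}\|X\phi\|_\infty,\qquad
\|\phi\circ e^{\tau Z}-\phi\|_{L^2}\le C\tau^{1/k}\big(\|X\phi\|_{L^2}+\|\phi\|_{L^2}\big).
\]
\end{lemma}

\begin{proof}
Let $r=\tau^{1/k}$ and fix an integer $j\ge\max\{s,1/\sigma\}$. In the free nilpotent Lie group of step $j$, every element is a finite product of exponentials of multiples of the generators \cite[Lemma 1.40]{FS}. We apply this to the exponential of the formal commutator which defines $Z$, and dilate by $r$.

We obtain a composition $\Phi_r$ of a fixed number of flows $e^{t_lrX_{i_l}}$, with universal $t_l$, which has the same Taylor expansion in $r$ as $e^{r^kZ}$ up to order $j$. Hence
\[
\dist(e^{\tau Z}x,\Phi_rx)\le\varrho:=Cr^j,
\]
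where $C$ depends only on bounds for finitely many derivatives of the fields. In both norms, $\|\phi\circ\Phi_r-\phi\|\le Cr\|X\phi\|$.

It remains to estimate $\phi\circ e^{\tau Z}-\phi\circ\Phi_r$. Its supremum is at most $C\varrho^{1/s}\|X\phi\|_\infty$. For the $L^2$ norm, average the inequality
\[
|\phi(e^{\tau Z}x)-\phi(\Phi_rx)|^2\le2|\phi(e^{\tau Z}x)-\phi(y)|^2+2|\phi(y)-\phi(\Phi_rx)|^2
\]
over the points $y$ within distance $\varrho$ of $\Phi_rx$, and integrate in $x$. The Jacobians are bounded above and below, so the Gagliardo form of the $H^\sigma$ norm bounds the result by $C\varrho^{2\sigma}\|\phi\|_{H^\sigma}^2$. We conclude by \eqref{sub}.
\end{proof}

\subsection{From Lipschitz to smooth solutions}

Once the full gradient is bounded, the equation is uniformly subelliptic and known techniques apply; see \cite{Xu} for interior results of a similar kind. We give the argument because we need it up to $t=0$ and $t=T$.

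\begin{proposition}\label{smooth}
Let $u$ be Lipschitz on $\Qb$, with $Yu\in H^1(Q)$, and let \eqref{weak} hold. Then $u\in C^\infty(\Qb)$.
\end{proposition}

\begin{proof}
Write $\mathbf A=\mathbf A(x,Yu)$ and $m=f^{-1}(-u_t+\frac12|Xu|^2-V)$. The matrix
\[
\mathbf a=\partial_y\mathbf A(x,Yu)=\frac1{f'(m)}(-1,Xu)\otimes(-1,Xu)+m\operatorname{diag}(0,1,\dots,1)
\]
is symmetric, bounded and uniformly positive definite.

\emph{Step 1: $Yu$ is H\"older continuous.} Let $w_j=E_ju$ and $\Sigma=(\sum_j|Yw_j|^2)^{1/2}\in L^2(Q)$. All first derivatives of $Yu$ are $O(1+\Sigma)$. For $u_{tt}$ this follows from the equation, and for the others by commuting derivatives.

Let $E_j^*$ be the formal adjoint of $E_j$. We test \eqref{weak} with $E_j^*\phi$, for smooth $\phi$, and integrate by parts in $x$. The commutators $[X_i,E_j^*]$ are first order operators, which we move onto $\mathbf A$. We have $E_j\mathbf A=\mathbf aYw_j+O(1)$. The boundary terms have bounded densities, so they can be written as $\int_Q\partial_t(h\phi)$ with $h$ bounded and affine in $t$. Thus
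\[
\int_Q\mathbf aYw_j\cdot Y\phi=\int_Q(F_1\cdot Y\phi+F_0\phi),\qquad |F_1|\le C,\quad |F_0|\le C(1+\Sigma),
\]
with no restriction on $\phi$ at $\partial Q$. After an even reflection in time, $w_j$ solves an equation of the same form on the closed manifold $M\times(\R/2T\mathbb Z)$, on which $Y$ is a H\"ormander system.

The Carnot--Carath\'eodory balls $B_r$ of $Y$ are doubling \cite{NSW} and support a Poincar\'e inequality \cite{Jerison}. Weak solutions $\bar w$ of the homogeneous equation satisfy the De Giorgi--Moser H\"older estimate \cite{CDG}. With the Caccioppoli and Poincar\'e inequalities, this gives $\nu\in(0,1)$ such that, for small $r$ and $\theta\le1/4$,
\[
\frac{(\theta r)^2}{|B_{\theta r}|}\int_{B_{\theta r}}|Y\bar w|^2\le C\theta^{2\nu}\frac{r^2}{|B_r|}\int_{B_r}|Y\bar w|^2 .
\]
Let $\Phi(r)=r^2|B_r|^{-1}\int_{B_r}\Sigma^2$, and let $\bar w_j$ solve the homogeneous equation in $B_r$ with the boundary values of $w_j$. Testing with $w_j-\bar w_j$ gives $|B_r|^{-1}\int_{B_r}|Y(w_j-\bar w_j)|^2\le C(1+\Phi(r))$. Therefore
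\[
\Phi(\theta r)\le C\theta^{2\nu}\Phi(r)+C_\theta r^2(1+\Phi(r)).
\]
We fix $\theta$ small and iterate, obtaining $\Phi(r)\le Cr^\nu$ uniformly in the centre. By Poincar\'e's inequality, the mean square oscillation of $Yu$ on $B_r$ is $O(r^\nu)$. By Campanato's criterion and the comparison of distances, $Yu\in C^\nu(\Qb)$ for a smaller $\nu>0$.

\emph{Step 2: regularity in $x$.} Write $\mathcal H^r=L^2(0,T;H^r(M))$. Suppose that $u,Yu\in\mathcal H^r$ for some $r\ge1$; this is true for $r=1$. Then $u\in\mathcal H^{r+\sigma}$ by \eqref{sub}, and $u\in C([0,T];H^{r+\sigma/2})$ by interpolation. Since $u$ and $Yu$ are bounded, the composition estimate in Sobolev spaces gives $\mathbf A\in\mathcal H^r$ and $\Psi(\cdot,u(T))\in H^{r+\sigma/2}$.

Let $\psi$ be a cutoff supported in a chart in which $dx$ is the Lebesgue measure. Let $\Delta_j$ be self-adjoint Littlewood--Paley blocks in this chart, and set $\Pi_j=\psi\Delta_j^2\psi$. We test \eqref{weak} with $\Pi_ju$. The boundary terms are $O(2^{-j(2r+\sigma)})$. So is $\int_Q\mathbf A_i[X_i,\Pi_j]u$, because the operators $2^{j(2r+\sigma)}[X_i,\Pi_j]$ form a bounded family of pseudodifferential operators of order $2r+\sigma$. Hence
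\begin{equation}\label{LP}
\iint\Delta_j(\psi\mathbf A)\cdot\Delta_j(\psi Yu)\,dx\,dt\le C2^{-j(2r+\sigma)}.
\end{equation}

We now use the paralinearization theorem of Bony and Meyer, with the usual commutator estimate for paraproducts \cite[Chapter 2]{BCD}. If $\Upsilon$ is smooth with $\Upsilon(0)=0$, and $v\in H^r\cap C^\nu(\R^d)$ is vector valued, they give
\[
\|\Delta_j\Upsilon(v)-\Upsilon'(v)\Delta_jv\|_{L^2}\le C(\|v\|_{C^\nu})\,2^{-j(r+\nu)}\|v\|_{H^r}.
\]
We apply this at each time to $v=\hat\psi\,(V,Yu)$, where $\hat\psi$ is a cutoff equal to one near the support of $\psi$. Since $[\Delta_j,\psi]$ maps $H^r$ to $L^2$ with norm $O(2^{-j(r+1)})$, we get
\[
\|\Delta_j(\psi\mathbf A)-\hat{\mathbf a}\,\Delta_j(\psi Yu)\|_{L^2(dx\,dt)}\le C2^{-j(r+\nu)},
\]
with $\hat{\mathbf a}$ uniformly positive definite. By \eqref{LP},
\[
\|\Delta_j(\psi Yu)\|_{L^2(dx\,dt)}^2\le C\big(2^{-j(2r+\sigma)}+2^{-2j(r+\nu)}\big).
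\]
Thus $u,Yu\in\mathcal H^{r+\min\{\sigma,\nu\}/4}$. By iteration, $u,Yu\in\mathcal H^r$ for all $r$.

\emph{Step 3: regularity in $t$.} Both $m$ and $m_t=\diver_X(mXu)$ now belong to every $\mathcal H^r$. So $u,m\in C([0,T];H^r)$ for all $r$. The equations
\[
u_t=\tfrac12|Xu|^2-f(m)-V,\qquad m_t=\diver_X(mXu)
\]
then give $u,m\in C^l([0,T];H^r)$ for all $l$ and $r$, by induction on $l$.
\end{proof}

\end{document}
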